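# A short proof of convergence for a distributed neurodynamic approach to nonsmooth convex optimization with inequality and set constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Luan, Wen and Qin studied a projected subgradient inclusion for minimizing a sum of nonsmooth convex costs under convex inequalities and a compact convex set constraint. Given a Slater point, a connected undirected network and a large enough penalty parameter, their main theorem states that the solutions exist globally and converge to a common optimal point. This paper gives a short, self-contained proof. Both penalties are shown to be exact by one subgradient inequality at one feasible point. Existence follows from smoothing and firm nonexpansiveness of the projection, and convergence follows from one differential inequality. The original penalty threshold is recovered under the original convention on subgradient bounds, which covers the individual costs. An example shows that such a bound is necessary. The initial value is arbitrary.

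**Keywords** Distributed convex optimization · Exact penalty · Differential inclusion · Projection operator · Slater condition

## Introduction

In distributed optimization, agents with private costs and constraints must agree on a minimizer of the total cost while communicating only with their neighbors. Luan, Wen and Qin [8] penalize both constraint violation and disagreement, and apply a projected subgradient flow to the resulting function. Their main theorem [8, Theorem 4] asserts global existence and convergence to a common optimal point. A complete proof must establish exactness of the penalties, existence of solutions and convergence.

For exactness, the authors of [8] remove the inequalities by normal cone calculus and a multiplier bound, and then quote Wen and Qin [14] for the consensus constraint. Without inequalities, Li, Zeng, Liang and Hong [7, Lemma 3] give a direct argument for Lipschitz costs, and Wang [13] uses Hoffman's bound.

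Existence is delicate because the right-hand side of the inclusion need not be convex. For a related system, the authors of [16, Assumption 4.1] assume convex values, while Zeng, Yi and Chen [15] obtain solutions of a nonconvex projected inclusion. In [8], existence is quoted from the Hilbert space theory of Bian and Xue [3], who also study convergence, including from infeasible initial values.

For smooth costs, convergence is due to Antipin [2] and Bolte [4]; see also May [9]. The proof in [8] uses the same Lyapunov function as [9], but discards the term in its derivative that controls the objective gap. Optimality must then be recovered from a projection residual by a limiting argument on subgradients.

The proof below simplifies these steps as follows.

1. The two penalties are treated together by one estimate (Theorem 1). It needs no multipliers, normal cones or formula for the subdifferential of a penalty, and it uses subgradient bounds only at feasible points.
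2. Existence is proved directly (Theorem 2). Only one product of weakly convergent sequences occurs, and it is a total derivative.
3. The objective gap is retained, so optimality of the limit follows from continuity alone (Theorem 3).

The contribution is the joint estimate and the resulting short, complete proof. The individual devices are classical. Moving toward a Slater point is the idea of Robinson's error bound [12], and bounding disagreement along a path appears in [7]. The limit in Theorem 2 is identified by Minty's method [10] with the convex chain rule [5], as is usual for doubly nonlinear equations [6]. The differential inequality is the nonsmooth form of [9, (2.6)]. Recentering at a cluster point is an argument of Opial type [11], also used in [7, 8]. The works [3, 14, 15] are described here from their abstracts or from the account in [8], and no priority over them is claimed for existence or convergence of the flow.

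"Preliminaries" proves two elementary lemmas. "Problem description and equivalent form" establishes exactness. "Main results" proves the main theorem and its discrete-time counterpart, and "An example" examines the subgradient hypothesis. The event-triggered approach of [8] is not considered.

## Preliminaries

In this section, $Q\subset\mathbb R^d$ is a nonempty compact convex set and $h:\mathbb R^d\to\mathbb R$ is convex. Such a function is Lipschitz on bounded sets. Its subdifferential

$$\partial h(\mathbf x)=\{\gamma:\ h(\mathbf w)\ge h(\mathbf x)+\langle\gamma,\mathbf w-\mathbf x\rangle\ \text{ for all }\mathbf w\}$$

is nonempty, and is uniformly bounded on bounded sets. The projection $P$ onto $Q$ satisfies

$$\langle Pu-u,\,Pu-\mathbf z\rangle\le0\qquad(u\in\mathbb R^d,\ \mathbf z\in Q).\tag{1}$$

Adding two instances of (1) gives firm nonexpansiveness:

$$\|Pu-Pv\|^2\le\langle Pu-Pv,\,u-v\rangle.\tag{2}$$

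**Lemma 1** *Let $\mathbf x:[0,T)\to\mathbb R^d$, $T\le\infty$, be locally absolutely continuous, with $\mathbf x(0)=\mathbf x_0$ and $\mathbf x+\dot{\mathbf x}\in Q$ a.e. Then*

$$\operatorname{dist}(\mathbf x(t),Q)\le e^{-t}\operatorname{dist}(\mathbf x_0,Q).$$

*In particular, $\mathbf x$ and $\dot{\mathbf x}$ are bounded by constants depending only on $\mathbf x_0$ and $Q$.*

**Proof** Put $y=\mathbf x+\dot{\mathbf x}$. Integration gives

$$\mathbf x(t)-e^{-t}(\mathbf x_0-P\mathbf x_0)=e^{-t}P\mathbf x_0+\int_0^te^{s-t}y(s)\,ds.$$

The right-hand side is an average of points of $Q$, so it lies in $Q$. Thus the estimate holds, $\mathbf x$ is bounded, and so is $\dot{\mathbf x}=y-\mathbf x$. ∎

**Lemma 2** *If $\mathbf x$ is a Lipschitz curve, then for a.e. $t$,*

$$\frac{d}{dt}h(\mathbf x(t))=\langle\gamma,\dot{\mathbf x}(t)\rangle\qquad\text{for all }\gamma\in\partial h(\mathbf x(t)).$$

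**Proof** Both $\mathbf x$ and $h\circ\mathbf x$ are differentiable at almost every interior time $t$. The function $s\mapsto h(\mathbf x(s))-\langle\gamma,\mathbf x(s)\rangle$ is minimal at $s=t$, so its derivative vanishes there. ∎

## Problem description and equivalent form

Consider $N$ agents and the problem

$$\min\ f(x)=\sum_{i=1}^Nf_i(x)\quad\text{s.t.}\quad g_l(x)\le0\ \ (l=1,\dots,m),\quad x\in\Omega,\tag{3}$$

where $f_i,g_l:\mathbb R^n\to\mathbb R$ are convex and $\Omega$ is nonempty, compact and convex. The $g_l$ are the scalar components of the agents' constraints, and $g_l$ belongs to agent $i(l)$. Write $X$ for the feasible set, $f^*$ for the optimal value, and $\mathcal N_i$ for the set of neighbors of agent $i$.

**Assumption 1** There is $\hat x\in\Omega$ with $\hat g:=\min_l\{-g_l(\hat x)\}>0$.

**Assumption 2** The agents are the nodes of a connected undirected graph.

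Since $X$ is compact, there are constants $M,L,K$ such that, at every $z\in X$:

- $\|z-\hat x\|\le M$;
- the subgradients of $f$ and of each $g_l$ have norm at most $L$;
- the subgradients of each $f_i$ have norm at most $K$.

Set $\sigma_0=LM/\hat g$. For $\mathbf x=\operatorname{col}(x_1,\dots,x_N)\in\mathbb R^{Nn}$, define the violation and the disagreement by

$$D(\mathbf x)=\sum_{l=1}^m\max\{0,g_l(x_{i(l)})\},\qquad C(\mathbf x)=\frac12\sum_{i=1}^N\sum_{j\in\mathcal N_i}\|x_i-x_j\|.$$

For $\sigma>0$, the penalized problem [8, (13)] is

$$\min\ h(\mathbf x)=\sum_{i=1}^Nf_i(x_i)+\sigma D(\mathbf x)+\sigma^2C(\mathbf x)\quad\text{s.t.}\quad\mathbf x\in Q:=\Omega^N.\tag{4}$$

**Remark 1** This setting includes that of [8], where $\hat g>0$ is implicit in the threshold $LM/\hat g$. The constants $M$ and $L$ are supplied by Assumption 1 and (2) of that paper. Just before its Theorem 2, the subgradients of the penalized cost are also taken to be bounded by $(1+\sigma)L$. We need only one consequence of this convention. At $\operatorname{col}(z,\dots,z)$ with $z\in X$, the nonnegative penalties vanish, so every $\operatorname{col}(\xi_1,\dots,\xi_N)$ with $\xi_i\in\partial f_i(z)$ is such a subgradient. Hence the case considered in [8] has $K\le(1+\sigma)L$.

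**Theorem 1** *Under Assumptions 1 and 2, every $\mathbf x\in Q$ satisfies*

$$h(\mathbf x)\ge f^*+(\sigma-\sigma_0)D(\mathbf x)+(\sigma^2-NK-L\sigma_0)C(\mathbf x).\tag{5}$$

*Consequently, if*

$$\sigma>\sigma_0\quad\text{and}\quad\sigma^2>NK+L\sigma_0,\tag{6}$$

*then the optimal solutions of (4) are exactly the points $\operatorname{col}(x^*,\dots,x^*)$ with $x^*$ optimal for (3).*

**Proof** Write $C=C(\mathbf x)$ and $D=D(\mathbf x)$. The triangle inequality along a path from agent $1$ to agent $i$ gives $\|x_i-x_1\|\le C$.

Let $z$ be the last point of $X$ on the segment from $\hat x$ to $x_1$. This segment lies in $\Omega$. Thus either $z=x_1$, or $g_l(z)=0$ for some $l$, in which case $z\ne\hat x$. We can therefore write $x_1-z=s(z-\hat x)$ with $s\ge0$, taking $s=0$ when $z=x_1$. For any convex $\varphi:\mathbb R^n\to\mathbb R$, any $\eta\in\partial\varphi(z)$ and any $i$,

$$\varphi(x_i)\ge\varphi(z)+\langle\eta,x_i-z\rangle\ge\varphi(z)-\|\eta\|C+s\langle\eta,z-\hat x\rangle.\tag{7}$$

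If $s>0$, apply (7) to a constraint with $g_l(z)=0$ and to $i=i(l)$. Since $\langle\eta,z-\hat x\rangle\ge g_l(z)-g_l(\hat x)\ge\hat g$, we get

$$s\hat g\le D+LC.$$

This also holds when $s=0$. Next, apply (7) to each $f_i$ with some $\xi_i\in\partial f_i(z)$, and add. Since $\sum_i\xi_i\in\partial f(z)$ has norm at most $L$,

$$\sum_if_i(x_i)\ge f(z)-NKC-sLM\ge f^*-NKC-\sigma_0(D+LC).$$

This is (5).

Under (6), it follows that $h\ge f^*$ on $Q$, and equality forces $C=D=0$. The points of $Q$ with $C=D=0$ are the points $\operatorname{col}(x,\dots,x)$ with $x\in X$, and there $h=f(x)$. As $f$ attains $f^*$ on $X$, the last assertion follows. ∎

## Main results

### Continuous-time neurodynamic approach

With $P$ the projection onto $Q=\Omega^N$, the approach [8, (14)] is

$$\dot{\mathbf x}(t)\in-\mathbf x(t)+P\big(\mathbf x(t)-\partial h(\mathbf x(t))\big),\qquad\mathbf x(0)=\mathbf x_0.\tag{8}$$

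Here $\partial h$ is the subdifferential in all variables jointly. A *solution* is a locally absolutely continuous curve satisfying (8) a.e. It is *global* if it is defined on $[0,\infty)$. By Lemma 1, every solution is bounded and Lipschitz, and it stays in $Q$ if it starts there.

**Theorem 2** *For every $\sigma>0$ and $\mathbf x_0\in\mathbb R^{Nn}$, the inclusion (8) has a global solution, and every solution extends to a global one.*

**Proof** It suffices to construct a solution on $[0,1]$ from an arbitrary point. Such pieces can be concatenated, and a solution on a bounded interval is Lipschitz, so it has a limit at the right endpoint from which to restart.

Let $h_k$ be the convolution of $h$ with a smooth probability density supported in the ball of radius $1/k$ about the origin. Then $h_k$ is smooth and convex. On bounded sets, $h_k\to h$ uniformly and the gradients $\nabla h_k$ are bounded uniformly in $k$. The ordinary differential equation

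$$\mathbf x_k+\dot{\mathbf x}_k=P(\mathbf x_k-\gamma_k),\qquad\gamma_k=\nabla h_k(\mathbf x_k),\qquad\mathbf x_k(0)=\mathbf x_0,$$

has a locally Lipschitz vector field. By Lemma 1, its solution exists on $[0,1]$, and $\mathbf x_k,\dot{\mathbf x}_k,\gamma_k$ are bounded uniformly in $k$. By the Arzelà–Ascoli theorem and weak compactness, a subsequence satisfies

$$\mathbf x_k\to\mathbf x\ \text{ uniformly},\qquad\dot{\mathbf x}_k\rightharpoonup\dot{\mathbf x},\quad\gamma_k\rightharpoonup\gamma\ \text{ in }L^2(0,1),$$

with $\mathbf x$ Lipschitz and $\mathbf x(0)=\mathbf x_0$.

For fixed $\mathbf w$, integrate $h_k(\mathbf w)\ge h_k(\mathbf x_k)+\langle\gamma_k,\mathbf w-\mathbf x_k\rangle$ over an arbitrary measurable subset of $[0,1]$ and pass to the limit. This gives $h(\mathbf w)\ge h(\mathbf x)+\langle\gamma,\mathbf w-\mathbf x\rangle$ a.e. Taking all rational $\mathbf w$ shows that $\gamma\in\partial h(\mathbf x)$ a.e.

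Write $(\cdot,\cdot)$ for the inner product of $L^2(0,1)$. By Lemma 2,

$$(\dot{\mathbf x}_k,\gamma_k)=h_k(\mathbf x_k(1))-h_k(\mathbf x_0)\ \longrightarrow\ h(\mathbf x(1))-h(\mathbf x_0)=(\dot{\mathbf x},\gamma).\tag{9}$$

Put $y=P(\mathbf x-\gamma)$. By (2),

$$\|\mathbf x_k+\dot{\mathbf x}_k-y\|_{L^2}^2\le(\mathbf x_k+\dot{\mathbf x}_k-y,\ \mathbf x_k-\mathbf x)+(\mathbf x_k-y,\ \gamma-\gamma_k)+(\dot{\mathbf x}_k,\ \gamma-\gamma_k).$$

The first two terms tend to zero because $\mathbf x_k\to\mathbf x$ strongly and $\gamma_k\rightharpoonup\gamma$. The third tends to zero by (9) and $\dot{\mathbf x}_k\rightharpoonup\dot{\mathbf x}$. Hence $\mathbf x+\dot{\mathbf x}=y$ a.e., which is (8). ∎

The main theorem now follows. By Remark 1, it contains [8, Theorem 4].

**Theorem 3** *For every $\sigma>0$ and $\mathbf x_0\in\mathbb R^{Nn}$, solutions of (8) exist globally, and every global solution converges to an optimal solution of (4). Under Assumptions 1 and 2 and condition (6), the limit is $\operatorname{col}(x^*,\dots,x^*)$ with $x^*$ optimal for (3). Condition (6) holds in particular when $K\le(1+\sigma)L$ and*

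$$\sigma>\max\Big\{LM/\hat g,\ NL+\sqrt{NL(NL+2)}\Big\}.\tag{10}$$

**Proof** Existence is Theorem 2. Let $\mathbf x$ be any global solution. For a.e. $t$, there is $\gamma\in\partial h(\mathbf x)$ with $\mathbf x+\dot{\mathbf x}=P(\mathbf x-\gamma)$. For every $\mathbf z\in Q$, (1) reads $\langle\dot{\mathbf x}+\gamma,\ \dot{\mathbf x}+\mathbf x-\mathbf z\rangle\le0$. Expanding and using Lemma 2 gives

$$\frac d{dt}\Big(h(\mathbf x)+\frac12\|\mathbf x-\mathbf z\|^2\Big)\le\langle\gamma,\mathbf z-\mathbf x\rangle\le h(\mathbf z)-h(\mathbf x).\tag{11}$$

Let $h^*=\min_Qh$. Since $h$ is Lipschitz on bounded sets, Lemma 1 gives a constant $c\ge0$, equal to zero if $\mathbf x_0\in Q$, such that

$$r(t):=h(\mathbf x(t))-h^*+ce^{-t}\ge0.$$

For every optimal solution $\mathbf z$ of (4), inequality (11) says that

$$V_{\mathbf z}:=r+\tfrac12\|\mathbf x-\mathbf z\|^2\qquad\text{satisfies}\qquad\dot V_{\mathbf z}\le-r\quad\text{a.e.}$$

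Thus $V_{\mathbf z}$ is nonincreasing and $\int_0^\infty r\,dt\le V_{\mathbf z}(0)$. As $\mathbf x$ is bounded, we can choose $t_k\to\infty$ with $r(t_k)\to0$ and $\mathbf x(t_k)\to\mathbf x^*$ for some $\mathbf x^*$. Lemma 1 gives $\mathbf x^*\in Q$, and continuity gives $h(\mathbf x^*)=h^*$. The function $V_{\mathbf x^*}$ is therefore nonincreasing and tends to zero along $t_k$. Hence $V_{\mathbf x^*}(t)\to0$, and $\mathbf x(t)\to\mathbf x^*$.

Under Assumptions 1 and 2 and (6), Theorem 1 gives the form of the limit. Finally, (10) implies $\sigma>\sigma_0$ and, when $K\le(1+\sigma)L$,

$$\sigma^2>2NL(1+\sigma)\ge NK+L\sigma_0.\qquad∎$$

**Remark 2** Table 1 compares the two proofs. No result of [3], [8] or [14] has been used above.

**Table 1** Ingredients of the main theorem

| Step | Proof in [8] | Present proof |
|---|---|---|
| Inequality penalty | Normal cone sum rule, formula for $\partial D$, multiplier bound, comparison of two parameters | Inequality (7) |
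| Consensus penalty | Quoted from [14] | The same inequality (7) |
| Existence | Quoted from [3], then an extension theorem | Smoothing, (9) and (2) |
| Optimality of a cluster point | Projection residual, limits of subgradients, normal cone condition | Inequality (11) and continuity of $h$ |

### Discrete-time neurodynamic approach

The discrete-time method analyzed in [8] is the normalized projected subgradient iteration

$$\mathbf x_{k+1}=P\big(\mathbf x_k-\ell_k\gamma_k/\|\gamma_k\|\big),\qquad\gamma_k\in\partial h(\mathbf x_k),\qquad\mathbf x_0\in Q,\tag{12}$$

where we put $\mathbf x_{k+1}=\mathbf x_k$ if $\gamma_k=0$. Its convergence is classical [1]. The argument is included because, combined with Theorem 1, it also yields [8, Theorem 8 and Corollary 2].

**Theorem 4** *If $\ell_k>0$, $\sum_k\ell_k=\infty$ and $\sum_k\ell_k^2<\infty$, then the sequence (12) converges to an optimal solution of (4). Under Assumptions 1 and 2 and condition (6), all agents converge to the same optimal solution of (3).*

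**Proof** Let $B>0$ bound the subgradients of $h$ on $Q$, and put $r_k=h(\mathbf x_k)-h^*\ge0$. For an optimal $\mathbf z$, set $W_k(\mathbf z)=\|\mathbf x_k-\mathbf z\|^2+\sum_{j\ge k}\ell_j^2$. Nonexpansiveness of $P$ and $\langle\gamma_k,\mathbf x_k-\mathbf z\rangle\ge r_k$ give

$$W_{k+1}(\mathbf z)\le W_k(\mathbf z)-2\ell_kr_k/B.$$

This also holds when $\gamma_k=0$, since then $r_k=0$. Hence $\sum_k\ell_kr_k<\infty$, so $\liminf_k r_k=0$, and a subsequence of $(\mathbf x_k)$ converges to an optimal $\mathbf x^*$. The nonincreasing sequence $W_k(\mathbf x^*)$ tends to zero along that subsequence, so $\mathbf x_k\to\mathbf x^*$. Theorem 1 gives the last assertion. ∎

## An example

The consensus conclusion requires a bound on the individual costs, such as the one in Remark 1. Bounds on $f$ and the $g_l$ alone do not suffice.

**Example 1** Take two adjacent agents, $\Omega=[-1,1]$, and

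$$f_1(x)=Kx,\qquad f_2(x)=-Kx,\qquad g_1(x)=x-1,\qquad g_2(x)=-x-1.$$

Here $f=0$, so $\hat x=0$, $\hat g=1$, $M=2$ and $L=1$ are admissible for every $K>0$. The threshold (10) is therefore independent of $K$. On $Q$, however,

$$h(\mathbf x)=K(x_1-x_2)+\sigma^2|x_1-x_2|.$$

If $K>\sigma^2$, the only minimizer is $(-1,1)$. By Theorem 3, every global solution converges to this point, and the agents do not reach consensus.

## Conclusion

The main theorem of [8] follows from the subgradient inequality (7), the limit (9) and the differential inequality (11). The first makes both penalties exact, the second yields solutions of the nonconvex inclusion, and the third gives convergence. Under Assumptions 1 and 2, the result holds from every initial value and for every penalty parameter satisfying (6), which includes the range (10) when $K\le(1+\sigma)L$.
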